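# Optimal Prediction of Gaussian Processes with Input Location Error: A Dichotomy in the Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a Matérn Gaussian process of smoothness $\nu$ can be predicted from $n$ evaluations at randomly perturbed inputs. For normal errors, Kriging adjusting for location error is consistent, and its mean squared prediction error has exact order $(\log\log n/\log n)^\nu$ in every dimension. What nonlinear prediction can add depends on the dimension. With one input and $\nu>1$, the posterior median converges at the optimal rate $n^{-1/2+o(1)}$. With two or more inputs and $\nu>2$, no predictor converges at any polynomial rate, for any design and any smooth error density. This lower bound holds for typical paths of the process. The proofs are collected in the Appendix.

## 1 Introduction

Gaussian processes are standard emulators in computer experiments and standard interpolators in spatial statistics. Often the realized input differs from the recorded one: an actuator delivers a force only up to its tolerance, and a sampling site is known only up to a positioning error. The response at a design point $x_j$ is then $y_j=f(x_j+\epsilon_j)$, with $\epsilon_j$ unobserved. Cressie and Kornak (2003) derived the best linear unbiased predictor, called Kriging adjusting for location error (KALE). McHutchon and Rasmussen (2011) and Offen (2026) develop Gaussian approximations to the posterior. Rahman and Taskin (2026) study the effect of small errors.

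Wang, Yue, Haaland and Wu (2020) investigated the large-sample behavior of this model. When the target point is also perturbed, they found the limit of the mean squared prediction error (MSPE) of the best linear predictor. For the value $f(x)$ at an exact point, they obtained a positive asymptotic upper bound and left the true behavior open. There is also a second question. The responses are not jointly Gaussian, so KALE need not be the best predictor. Cervone and Pillai (2015) computed the posterior by Monte Carlo and compared it with KALE in simulations. To our knowledge, the best attainable rate has not been studied.

In regression this type of error is called Berkson error. Delaigle, Hall and Qiu (2006) recover the regression function by deconvolving the conditional mean. Meister (2010) treats normal errors and a bounded design by analytic continuation. Deconvolution of normal errors leads to logarithmic rates, as it does for classical measurement error (Fan and Truong, 1993). These results do not settle the present problem. The whole distribution of the response carries information, not just its mean, and a worst-case lower bound says little about a typical Gaussian path.

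In this paper, we first find the exact rate of KALE, which answers the question of Wang et al. (2020) for Matérn processes with normal errors. We then determine the optimal polynomial exponent over all predictors when $\nu>2$. It is $1/2$ for one input and $0$ for two or more inputs. The last statement is our main result.

Several borrowed ideas enter the proofs. The one-dimensional argument uses the sign-matching polynomials of the Markov moment problem (Krein and Nudelman, 1977). The main lower bound uses the finite range decomposition of Bauerschmidt (2013) and the relation between information and estimation error of Guo, Shamai and Verdú (2005) and Zakai (2005). It is also guided by a principle from Reiß (2011): the high frequencies of a noisy Gaussian record are informative through their local covariance.

Section 2 gives the model and the rate of KALE. Section 3 compares KALE with the best predictor, and Section 4 discusses what remains open.

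## 2 Matérn Processes with Input Location Error

### 2.1 Model and Assumptions

Let $f$ be a mean zero stationary Gaussian process on $\mathbb R^d$ with covariance function $\Psi$. We observe $Y=(y_1,\dots,y_n)^T$, where

$$y_j=f(x_j+\epsilon_j).$$

The errors are i.i.d. with density $p$ and independent of $f$. Both $\Psi$ and $p$ are known and do not change with $n$. The target is $f(x)$ at a fixed $x\in\mathbb R^d$. A predictor is any measurable function of $Y$.

**Assumption 2.1.** The covariance is Matérn with smoothness $\nu>0$. That is, its spectral density is proportional to $(\theta^2+|\omega|^2)^{-s}$, where $\theta>0$ and $s=\nu+d/2$.

**Assumption 2.2.** The errors are $N(0,\sigma_\epsilon^2I_d)$ with $\sigma_\epsilon>0$. The design lies in a convex compact set $\Omega$ with nonempty interior, and its fill distance $\sup_{u\in\Omega}\min_j|u-x_j|$ is $O(n^{-1/d})$.

### 2.2 The Mean Squared Prediction Error of KALE

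KALE is the predictor $\hat f_{\rm KALE}(x)=\mathrm{Cov}(f(x),Y)\,\mathrm{Cov}(Y)^{-1}Y$. The following theorem is proved in Appendix A.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*

$$\mathbb E\big(\hat f_{\rm KALE}(x)-f(x)\big)^2\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\nu}.$$

*Moreover, if $t_n=o((\log\log n/\log n)^{\nu/2})$, then $\mathbb P(|\hat f_{\rm KALE}(x)-f(x)|\le t_n)\to0$.*

**Remark 2.1.** The second statement shows that the slow rate is typical and is not caused by rare large errors. The theorem is a Gaussian process counterpart of the deconvolution results cited above.

## 3 Comparison Between KALE and the Best Predictor

### 3.1 One Input

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, $d=1$ and $\nu>1$.*

*(i) The posterior median $\hat f_{\rm med}(x)$ satisfies $\mathbb P(|\hat f_{\rm med}(x)-f(x)|\le n^{-\gamma})\to1$ for every $\gamma<1/2$.*

*(ii) If $t_n=o(n^{-1/2})$, every sequence of predictors satisfies $\mathbb P(|\hat f_n-f(x)|\le t_n)\to0$.*

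The proof is in Appendix B. The probability that a response is at most $t$ is a blurred version of the indicator of $\{f\le t\}$. On the line this set has few endpoints within reach of the data, so few moments suffice to locate them.

### 3.2 Two or More Inputs

**Theorem 3.2.** *Suppose Assumption 2.1 holds, $d\ge2$ and $\nu>2$. Let $p$ be any infinitely differentiable density whose derivatives are each bounded. For every sequence of designs in $\mathbb R^d$, every sequence of predictors $\hat f_n$ and every $\gamma>0$,*

$$\mathbb P\big(|\hat f_n-f(x)|\le n^{-\gamma}\big)\longrightarrow0.$$

*In particular, the MSPE of the posterior mean is at least $n^{-o(1)}$.*

The proof is in Appendices C and D. Near the target, the data depend on $f$ essentially through finitely many integrals over its level sets. These are functions of one variable, the level. Below frequency $\lambda$ they have about $\lambda$ degrees of freedom, whereas $f$ has about $\lambda^d$.

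This count is not a proof, because the fine fluctuations of the integrals carry further information about the coarse shape of $f$. We show that they do so essentially only through their local covariance. That covariance is again a level set integral of the same type, and it is needed only to lower accuracy. We can therefore increase the noise in exchange for observing more integrals. After finitely many exchanges, the count becomes valid.

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2 with $\nu>2$, let $\gamma^*$ be the supremum of the $\gamma\ge0$ for which some predictor has error $O_{\mathbb P}(n^{-\gamma})$. Then $\gamma^*=1/2$ if $d=1$, and $\gamma^*=0$ if $d\ge2$.*

**Remark 3.1.** With exact inputs and additive normal output noise, Kriging has the familiar rate $n^{-\nu/(2\nu+d)}$. Input noise is therefore less harmful than output noise when $d=1$, and much more harmful when $d\ge2$.

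## 4 Conclusions and Discussion

KALE converges logarithmically in every dimension. With one input this slowness is a defect of linearity, and the posterior removes it. With several inputs, no algorithm and no design can restore a polynomial rate. This applies, for instance, to the model with $d=2$ and $\nu=3$ fitted in the second numerical example of Wang et al. (2020).

Some questions are not answered here. For $d\ge2$, the optimal MSPE lies between $n^{-o(1)}$ and the rate of KALE, and we do not determine its exact order. Theorem 3.2 does not cover $\nu\le2$. Theorem 3.1(i) holds in probability and does not give the MSPE, which can be affected by rare paths. Finally, we do not treat several outputs that share one input error, as in composite parts assembly.

# Appendix

Notation is local to each appendix, except that Appendix D continues Appendix C. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$.

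## A Proof of Theorem 2.1

By translation and scaling, take $x=0$ and $\sigma_\epsilon=1$. Let $\|\cdot\|_{\mathcal H}$ be the reproducing kernel norm of $\Psi$, which is equivalent to the norm of $H^s(\mathbb R^d)$. The MSPE of $\sum_jc_jy_j$ equals

$$\sup_{\|g\|_{\mathcal H}\le1}\Big(g(0)-\sum_jc_j(g*p)(x_j)\Big)^2+a|c|^2,\qquad a=\Psi(0)-\mathbb E\Psi(\epsilon_1-\epsilon_2)>0.$$

Minimizing over $c$ gives

$$\mathrm{MSPE}=\sup_{g\ne0}\frac{g(0)^2}{\|g\|_{\mathcal H}^2+a^{-1}\sum_j(g*p)(x_j)^2}.\tag{A.1}$$

*Lower bound.* Let $H_\alpha$ be the orthonormal Hermite functions. Their generating function gives $|(H_\alpha*p)(y)|\lesssim|y^\alpha|/\sqrt{\alpha!}$. In one dimension, $H_{2l}(0)^2\asymp l^{-1/2}$ and $H_{2l+1}(0)=0$. Put

$$k=\lceil3\log n/\log\log n\rceil,\qquad g=\sum_{\alpha\in[k,2k]^d}H_\alpha(0)H_\alpha.$$

Then $g(0)=\|g\|_{L^2}^2\asymp k^{d/2}$. The ladder relations and interpolation give $\|g\|_{\mathcal H}^2\lesssim k^{s+d/2}$. Also $\sup_\Omega|g*p|\le C^kk^{-k/2}\le1/n$. Hence (A.1) is at least a constant times $k^{-\nu}$.

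Let $c$ be the KALE weights, so that $a|c|^2\le\Psi(0)$. Given the location errors, the prediction error is centered normal with variance at least

$$\Big(g(0)-\sum_jc_jg(x_j+\epsilon_j)\Big)^2\Big/\|g\|_{\mathcal H}^2.$$

The sum has mean $o(1)$ and variance $O(\|g\|_{L^2}^2)=o(g(0)^2)$. The conditional variance is therefore at least a constant times $k^{-\nu}$ with probability tending to one. This proves the second statement.

*Upper bound.* Let $\|g\|_{\mathcal H}=1$ and $G=g*p$. Now put

$$k=\lfloor\log n/(5\log\log n)\rfloor,\qquad Q(\omega)=\sum_{l\le k}(|\omega|^2/2)^l/l!.$$

The quantity $1-Q(\omega)e^{-|\omega|^2/2}$ is a Poisson tail probability, and it is at most $e^{-k/6}$ for $|\omega|^2\le k$. The Cauchy–Schwarz inequality gives

$$|g(0)-Q(-i\nabla)G(0)|\lesssim k^{-\nu/2}.$$

The function $G$ is entire, with $|\partial^\alpha G(0)|\lesssim\sqrt{\alpha!}$. Its Taylor polynomial $P$ of degree $10k$ thus satisfies $\sup_\Omega|G-P|\le C^kk^{-5k}$. Since $\Omega$ contains a cube, the coefficients of $P$ are at most $C^k\sup_\Omega|P|$. Therefore

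$$|Q(-i\nabla)G(0)|=|Q(-i\nabla)P(0)|\le C^kk^{2k}\sup_\Omega|P|.$$

By Markov's polynomial inequality, $|P|$ exceeds half its maximum on the part of $\Omega$ within a distance of order $k^{-2}$ of a maximizer. That set contains at least a constant times $nk^{-2d}$ design points. Combining these bounds,

$$g(0)^2\lesssim k^{-\nu}+\frac{C^kk^{4k}}{n}\sum_jG(x_j)^2\lesssim k^{-\nu}\Big(1+\sum_jG(x_j)^2\Big).$$

Now apply (A.1). ∎

## B Proof of Theorem 3.1

Again take $x=0$ and $\sigma_\epsilon=1$.

*Proof of Statement (i).* Put $a=1/\log n$, $R=2\sqrt{\log n}$ and $K=\lceil(\log n)^{3/4}\rceil$. Let $\mathcal G_n$ consist of the $C^1$ functions $g$ such that $a\le|g'|\le1/a$ on $[-a,a]$ and the equation $g(u)=g(0)$ has at most $K$ solutions in $[-R,R]$.

Almost surely, $f$ is $C^1$ and $f'(0)\ne0$. By Rice's formula, the expected number of zeros of $f-f(0)$ in $a<|u|\le R$ is at most

$$C\int_{a<|u|\le R}\mathrm{Var}(f(u)-f(0))^{-1/2}\,du\lesssim R+\log(1/a)=o(K).$$

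Hence $\mathbb P(f\in\mathcal G_n)\to1$.

Divide $\Omega$ into consecutive intervals $I_0,\dots,I_K$ of equal length $\Delta$. Define

$$\phi_k(u)=\int_{I_k}e^{y^2/2}p(u-y)\,dy=e^{k\Delta u}\phi_0(u),\qquad m_k(g,t)=\int\phi_k(u)1\{g(u)\le t\}\,du.$$

Let $w_{kj}$ be the integral of $e^{y^2/2}$ over the intersection of $I_k$ with the Voronoi cell of $x_j$, breaking ties arbitrarily. Put $\hat m_k(t)=\sum_jw_{kj}1\{y_j\le t\}$.

Given $f$, the bias of $\hat m_k(t)$ is $O(1/n)$, because $y\mapsto\mathbb P(f(y+\epsilon_1)\le t\mid f)$ is uniformly Lipschitz. Also $\sum_{k,j}w_{kj}^2\lesssim1/n$. Symmetrization and Doob's inequality show that, with probability tending to one,

$$\max_k\sup_t|\hat m_k(t)-m_k(f,t)|\le n^{-1/2}\log n.\tag{B.1}$$

Let $g$ be a draw from the posterior, conditionally independent of $f$ given $Y$. Then $(g,Y)$ has the same law as $(f,Y)$. With probability tending to one, both functions belong to $\mathcal G_n$ and satisfy (B.1). We work on this event.

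Put $t=f(0)$ and $D=1\{f\le t\}-1\{g\le t\}$. Let $u_i$ be the nonzero points of $(-R,R)$ at which $f-t$ changes sign, and set

$$Q(u)=\phi_0(u)\prod_i(e^{\Delta u}-e^{\Delta u_i}),\qquad P(u)=(e^{\Delta u}-1)Q(u).$$

Since $\Delta R\to0$, both are combinations of $\phi_0,\dots,\phi_K$ whose coefficients have absolute sum at most $3^K=n^{o(1)}$. Also $\int_{|u|>R}\phi_k\le1/n$. Consequently

$$\Big|\int_{-R}^RPD\Big|+\Big|\int_{-R}^RQD\Big|\le n^{-1/2+o(1)}.$$

Now $D\ge0$ where $f\le t$, and $D\le0$ elsewhere. The function $P$ changes sign exactly where $f-t$ does. Thus $PD$ has one sign, and $\int_{-R}^R|PD|\le n^{-1/2+o(1)}$.

Let $J=[-a/2,a/2]$. Outside $J$ we have $|Q|\le n^{o(1)}|P|$. On $J$, the function $Q$ has one sign and $|Q|\ge(a\Delta/C)^{K+1}=n^{-o(1)}$. It follows that

$$\int_J|uD(u)|\,du+\Big|\int_JQD\Big|\le n^{-1/2+o(1)}.$$

The bound on the first term forces $D$ to vanish somewhere in each open half of $J$. Since $g$ is monotone on $J$, it crosses $t$ at some $u_*\in J$, in the same direction as $f$. On $J$, therefore, $D$ equals a constant $\pm1$ between $0$ and $u_*$ and vanishes elsewhere. The bound on the second term gives $|u_*|\le n^{-1/2+o(1)}$. Hence

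$$|g(0)-f(0)|=|g(0)-g(u_*)|\le|u_*|/a\le n^{-1/2+o(1)}.$$

Finally, the conditional symmetrization inequality gives $\mathbb P(|f(0)-\hat f_{\rm med}(0)|>z)\le2\,\mathbb P(|f(0)-g(0)|>z)$ for every $z>0$.

*Proof of Statement (ii).* Fix an integer $m$ and let $\tau_i=im^{-2}n^{-1/2}$ for $1\le i\le m$. Each process $f(\cdot+\tau_i)$ has the law of $f$. Given $f$, the data it generates are within total variation distance $1/m$ of those generated by $f$, by Pinsker's inequality applied to the errors. Therefore

$$m\,\mathbb P(|\hat f_n-f(0)|\le t_n)\le1+\sum_{i=1}^m\mathbb P(|\hat f_n-f(\tau_i)|\le t_n).$$

Since $f'(0)\neq0$, the events on the right are disjoint outside an event of probability $o(1)$. The probability on the left is thus at most $2/m+o(1)$, and $m$ is arbitrary. ∎

## C Proof of Theorem 3.2

After multiplying $f$ by a constant, assume $\Psi(u)=(2\pi)^{-d}\int e^{i\omega\cdot u}(\theta^2+|\omega|^2)^{-s}d\omega$. Fix $\gamma\in(0,1)$ and an integer $m\ge2$. We show that the probability in the theorem is at most $2/m+o(1)$.

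### C.1 Parameters

Since $s>3$, we can fix $q\in(0,1)$ with

$$(2s-2)q>\tfrac45(2s-1).\tag{C.1}$$

Put $\lambda_0=n^{\gamma/(2\nu)}$ and $\eta_k=n^{-5q^k}$. Let $L$ be the first index with $\eta_L\ge1/\lambda_0$. It does not depend on $n$.

Next take $\delta>0$ sufficiently small, depending only on $(d,\nu,\gamma)$, and put

$$w=n^{-\delta},\quad\kappa=w^{\nu-1},\quad R=\frac1{\kappa\lambda_0},\quad J=\lceil4/\delta\rceil,\quad D=2^L(J+\lceil\nu\rceil).$$

We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le C\kappa^{-C'}B$, where **the exponent $C'$ depends only on $(d,\nu,\gamma)$**. The constant $C$ may depend on all fixed quantities, including $\delta$ and $m$. Powers of $\log n$ are $O_\prec(1)$.

Only finitely many exponents $C'$ occur. By the choice of $\delta$, the factors $\kappa^{-C'}$ are therefore dominated by each positive power of $\lambda_0$ used below. In particular, $w\ge1/\lambda_0$ and $R=o(\kappa^2)$. A quantity, or the probability of an event, is *negligible* if it is smaller than every power of $1/n$.

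### C.2 The Process in a Small Window

Let $F(v)=w^{-\nu}f(c+wv)$, where the center $c$ will be chosen at the end. The law of $F$ does not depend on $c$. Its spectral density is that of $f$ with $\theta^2$ replaced by $\mu=\theta^2w^2$.

Following Bauerschmidt (2013), take a real even $\Phi$ with $\hat\Phi\in C_c^\infty(-1,1)$ and $\int_0^\infty\ell^{2s-1}\Phi(\ell)^2d\ell=1$. Define kernels by

$$\hat K_\ell(\omega)=\int K_\ell(v)e^{-i\omega\cdot v}dv=\ell^s\Phi\big(\ell\sqrt{\mu+|\omega|^2}\big).$$

Finite propagation speed for the Klein–Gordon equation shows that $K_\ell$ is supported in the ball $B(0,\ell)$. For $\ell\le1$, scaling gives $|\partial^\alpha K_\ell|\lesssim\ell^{s-d-|\alpha|}$ and $\|K_\ell\|_{L^2}\asymp\ell^\nu$. Since $\int_0^\infty\hat K_\ell^2\,d\ell/\ell=(\mu+|\omega|^2)^{-s}$, we may write

$$F(v)=\iint K_\ell(v-y)\,W(dy,d\ell),$$

where $W$ is white noise with control measure $dy\,d\ell/\ell$.

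Let $F_r$ be the contribution of the scales $\ell>r$. Let $z$ be the Taylor polynomial of $F_1-F_1(0)$ at $0$ of degree $\lfloor\nu\rfloor$. Put

$$h_r=F_r-F_1(0),\quad h=h_0,\quad g_r=h_r-z,\quad T(u)=w^\nu z(u/w),\quad G=\nabla T(0).$$

Write $v=(v',v_d)$, and let $v^*$ be the point above $v'$ on the hyperplane $G\cdot v=0$. We call the noise at scales $\ell>R$ the *environment*.

**Lemma C.1.** *There are constants $M,M',C_l\ge2$ such that, for large $n$, the environment has the following properties with probability at least $1-1/m$. Norms are taken on $\mathcal D=B(0,4M^2)$.*

*(a) The coefficients of $T$ are at most $\log n$ in absolute value, $|G|\le M$, and $|G_d|\ge1/M$.*

*(b) $\|g_R\|_{C^2}\le M'-1$, and $\|g_R\|_{C^l}\le C_lR^{2-l}$ for $l\ge3$.*

*(c) The monomials of degree at most $D$ in $(v',\,g_R(v^*),\,G\cdot\nabla g_R(v^*))$ have Gram matrix at least $I/M'$ in $L^2(|v'|<1)$.*

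*Proof.* The spectral density of $F_1$ is at most $(\mu+|\omega|^2)^{-s}$ and decays rapidly at infinity. Its derivatives of order greater than $\nu$ therefore have bounded variance, so $\mathbb E\|g_1\|_{C^l}\lesssim1$ for every $l$. The same bound shows that $\partial^\alpha T(0)=w^{\nu-|\alpha|}\partial^\alpha F_1(0)$ has variance $O(\log n)$ for $1\le|\alpha|\le\nu$. Also $G=\nabla f(c)+O_{\mathbb P}(\kappa)$. This gives (a).

Since $\nu>2$, summing over dyadic scales gives $\mathbb E\|F_R-F_1\|_{C^l}\lesssim R^{2-l}$ for $l\ge2$. Markov's inequality and a union bound give (b).

For (c), the pair $(G,g_R)$ is tight in $\mathbb R^d\times C^1(\mathcal D)$. The least eigenvalue is a continuous function of this pair when $G$ obeys (a). By the portmanteau theorem, it suffices to show that this eigenvalue is almost surely positive under every subsequential limit.

In any such limit, $F_R-F_1$ becomes a stationary field that is independent of the limit of $(G,g_1)$ and has an almost everywhere positive spectral density. Its values and its derivatives in the direction $G$ at finitely many distinct points thus have a joint conditional density.

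Evaluate the monomials at as many triples $(v',y_1,y_2)$ as there are monomials. The resulting determinant is a nonzero polynomial in these triples. Because $d\ge2$, we can fix distinct points $v'$ in the unit ball for which it remains a nonzero polynomial in the other coordinates. It is then almost surely nonzero at the field values. The monomials are therefore linearly independent continuous functions of $v'$. ∎

From now on we condition on an environment satisfying (a)–(c). All bounds are uniform over such environments.

Let $l_0$ be a large integer, chosen after $\delta$. For each $r\in[n^{-10},R]$, Gaussian concentration on cubes of side $r$ and a union bound give, outside a negligible event,

$$\|h-h_r\|_{C^l}\le r^{\nu-l}\log n\quad(l\le2),\tag{C.2}$$

$$\|h_r-h_R\|_{C^2}\le2R^{\nu-2}\log n,\qquad\|g_r\|_{C^l}\lesssim r^{2-l}\quad(2\le l\le l_0+1).\tag{C.3}$$

By (a), the map $u\mapsto(u',T(u))$ is invertible on $|u|\le(\log n)^{-2}$. Each derivative of its inverse is bounded by a power of $\log n$. Suppose $\Theta$ is bounded on this ball and each of its derivatives is bounded there by a power of $\log n$. Taylor's theorem in the coordinates $(u',T)=(wv',w^\nu z)$ gives, for each fixed $l$,

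$$\Theta(wv)=\Pi(v',z(v))+O(w^l)\tag{C.4}$$

on any part of $\mathcal D$ where $z$ is bounded. Here $\Pi$ is a polynomial of degree at most $l$ with bounded coefficients.

### C.3 Integrals over Level Sets

Define

$$\mathcal C=\{v\in\mathcal D:|v'|<1\},\qquad H_k=4M'(L+1-k),\qquad Q_k=\{v\in\mathcal C:|z(v)|<H_k\}.$$

Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-H_0,H_0]$.

Suppose $\|\tilde h-h_R\|_{C^2}\le1$. Then $|\tilde h-z|\le M'$ and $\kappa\nabla\tilde h=G+o(1)$. For bounded $t$, the level set $\{\tilde h=t\}\cap\mathcal C$ is a graph over $|v'|<1$, and its points are $v^*+o(1)$. Write

$$\int_{\tilde h=t}\Theta:=\int_{|v'|<1}\frac{\Theta}{|\partial_d\tilde h|}\,dv',$$

with the integrand evaluated on this graph. This is the density at $t$ of the image of the measure $\Theta1_{\mathcal C}\,dv$ under $\tilde h$.

For an index $a=(\alpha,i,j)$ put

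$$P_a=\chi(z)(v')^\alpha z^i,\qquad b=|\kappa\nabla\tilde h|^{-2s},\qquad X_a[\tilde h](t)=\int_{\tilde h=t}P_ab^j.$$

Let $X^k$ be the vector of these functions with $|\alpha|+i\le2^kJ$ and $0\le j<2^k$. They are supported in a fixed interval, and their sup norms and Lipschitz constants are $O_\prec(1)$.

Differentiating $\langle X_a[\tilde h],\psi\rangle=\int_{\mathcal C}P_ab^j\psi(\tilde h)\,dv$ in a direction $u$ gives

$$\langle X_a'[\tilde h]u,\psi\rangle=\int_{\mathcal C}P_ab^j\Big(\psi'(\tilde h)u-2sj\,\psi(\tilde h)\frac{\nabla\tilde h\cdot\nabla u}{|\nabla\tilde h|^2}\Big)dv.\tag{C.5}$$

Integration by parts in $v_d$ produces no boundary term, and yields

$$X_a'[\tilde h]u\,(t)=-\int_{\tilde h=t}\Big\{P_ab^j\Big(\frac{\partial_du}{\partial_d\tilde h}+2sj\frac{\nabla\tilde h\cdot\nabla u}{|\nabla\tilde h|^2}\Big)+\partial_d\Big(\frac{P_ab^j}{\partial_d\tilde h}\Big)u\Big\}.\tag{C.6}$$

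In particular, $\|X_a'[\tilde h]u\|_\infty\prec\|u\|_{C^1}$.

For the indices of $X^k$, define

$$U_a=(1+2sj)P_ab^j,\qquad\Sigma[\tilde h](t)=\int_{\tilde h=t}UU^T|\nabla\tilde h|^{-2s}.$$

If $|t|\le H_0-M'$, then $\chi(z)=1$ on the level set. For such $t$, **each entry of $\Sigma$ is a constant times $\kappa^{2s}$ times a coordinate of $X^{k+1}$**. This is the closure property described in Section 3.2.

**Lemma C.2.** *If $k\le L$, $\|\tilde h-h_R\|_{C^2}\le2R^{\nu-2}\log n$ and $|t|\le H_0-M'$, then $\|\Sigma[\tilde h](t)^{-1}\|\prec1$.*

*Proof.* We have $\kappa\nabla\tilde h=\nabla T(wv)+\kappa\nabla(\tilde h-z)$. Apply (C.4) to $|\nabla T|^{-2s}$ with $l=\lceil\nu\rceil$, so that the error is $o(\kappa)$. On the level set we obtain

$$z=t-y_1,\qquad b=\Pi(v',z)-2s|G|^{-2s-2}\kappa\,y_2,$$

where $y_1=g_R(v^*)+o(1)$ and $y_2=G\cdot\nabla g_R(v^*)+o(1)$ uniformly. By Lemma C.1(c), the monomials of degree at most $D$ in $(v',y_1,y_2)$ have Gram matrix at least $I/(2M')$.

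For a unit vector $\mathbf c$, these substitutions turn $\mathbf c\cdot U$ into a polynomial in $(v',y_1,y_2)$. It has degree at most $D$, and degree less than $2^L$ in $y_2$. The inverse substitution multiplies coefficient norms by $O(\kappa^{-2^L})$, so this polynomial has coefficient norm at least a constant times $\kappa^{2^L}$. Thus

$$\mathbf c^T\Sigma\mathbf c\gtrsim\kappa^{2s+1+2^{L+1}}.$$

The exponent does not depend on $\delta$. ∎

### C.4 A Chain of Experiments

Fix a Lipschitz function $\vartheta$ with values in $[0,1]$, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put

$$S^k[\tilde h]=\vartheta(\|\tilde h-h_R\|_{C^2})\,X^k[\tilde h],$$

interpreted as zero when the cutoff vanishes. This is a bounded Lipschitz map from $C^2$ to $L^2$. Outside a negligible event, $S^k[h]=X^k[h]$.

Let $W_k$ be the restriction of $W$ to $\{(y,\ell):\ell\le R,\ B(y,\ell)\not\subset Q_k\}$. It determines $h$ outside $Q_k$. Define the observation

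$$E_k=\big(W_k,\ S^k[h]+\eta_kZ\big),$$

where $Z$ is an independent vector white noise on a fixed interval containing the supports.

Choose $2R$-separated points $v_1,\dots,v_N$ in $B(0,\kappa^2)$, with

$$N\asymp(\kappa^2/R)^d=(\kappa^3\lambda_0)^d.$$

The variables $F_{1/\lambda_0}(v_i)-F_R(v_i)$ are independent centered normals with standard deviation of order $R^\nu$. Let $V_i$ record which of $m$ equiprobable intervals contains the $i$th variable, and put $V=(V_1,\dots,V_N)$. Because $d\ge2$,

$$A\prec\lambda_0\quad\text{implies}\quad A=o(N).\tag{C.7}$$

Write $I(\cdot\,;\cdot)$ for mutual information given the environment. The central estimate, proved in Appendix D, is the following.

**Proposition C.1.** *For $k<L$, we have $I(V;E_k)\le I(V;E_{k+1})+o(N)$.*

### C.5 Completion of the Proof

*The last experiment is uninformative.* The noise that determines $V$ corresponds to balls contained in $Q_L$. Hence $V$ is independent of $W_L$, and

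$$I(V;E_L)\le I\big(S^L[h];\,S^L[h]+\eta_LZ\big).$$

The right side is at most $1/2$ plus the logarithm of the $L^2$ covering number, at radius $\eta_L$, of the range of $S^L$. By the Lipschitz bound in $t$, this is $O_\prec(1/\eta_L)=O_\prec(\lambda_0)$. Now (C.7), Proposition C.1 and the independence of the $V_i$ give

$$\sum_iI(V_i;E_0)\le I(V;E_0)=o(N).$$

Average over the environments satisfying (a)–(c). There is then a deterministic index $i=i_n$ for which the average of $I(V_i;E_0)$ tends to zero. Nothing so far depends on $c$, so we may choose $c=x-wv_i$. Then $f(x)=w^\nu F(v_i)$.

*The first experiment reproduces the data.* Given $f$, the responses are independent. The law of $w^{-\nu}y_j-F_1(0)$ is the image under $h$ of $w^dp(c+wv-x_j)\,dv$. Split this measure with the weights $\chi(z)1_{\mathcal C}$ and $1-\chi(z)1_{\mathcal C}$.

The second part lives outside $Q_0$, so its image is determined by $W_0$. For the first part, apply (C.4) to $p(c-x_j+\cdot)$ with $l=J$. Outside a negligible event, its image has a density within $O(n^{-4})$ in $L^1$ of a known combination of the coordinates of $X^0[h]$, with bounded coefficients.

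Smoothing $S^0[h]+n^{-5}Z$ with bandwidth $n^{-3}$ estimates these coordinates with error $O_\prec(n^{-3})$, outside a negligible event. Take positive parts and normalize. This gives, from $E_0$, an estimate of the law of each response with total variation error $o(1/n)$, uniformly in $j$. Sampling from these estimates reproduces the joint law of $(W,Y)$ up to total variation $o(1)$.

*An accurate predictor would reveal $V_i$.* Suppose $|\hat f_n-f(x)|\le n^{-\gamma}$. Then $w^{-\nu}\hat f_n-F_R(v_i)$ differs from $F_{1/\lambda_0}(v_i)-F_R(v_i)$ by at most

$$w^{-\nu}n^{-\gamma}+|F(v_i)-F_{1/\lambda_0}(v_i)|=O_{\mathbb P}(\lambda_0^{-\nu})=o_{\mathbb P}(R^\nu).$$

It therefore identifies $V_i$, apart from an event of probability $o(1)$. By Pinsker's inequality, a guess based on $E_0$ succeeds with probability at most $1/m+o(1)$ on average over the retained environments. The other environments have probability at most $1/m$. This gives the bound $2/m+o(1)$, and $m$ is arbitrary. ∎

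## D Proof of Proposition C.1

Fix $k<L$. Write $X=X^k$ and $S=S^k[h]$, and put

$$\eta=\eta_k,\quad\eta'=2\eta_{k+1},\quad\Lambda=\eta^{-1/(s-1)},\quad\eta''=\Lambda^{-3/4},\quad r_*=\min(\Lambda^{-4/5},R).$$

We have $\Lambda\ge\lambda_0^{1/(s-1)}$. By (C.1),

$$\eta'^2\Lambda^{4(2s-1)/5}\lesssim1,\qquad\eta'\lesssim\Lambda^{-2}.\tag{D.1}$$

We use two standard facts about information.

1. If two joint laws of $V$ and an observation are at total variation distance $o(1)$, their mutual informations differ by $o(N)$. This follows by coupling, since $V$ takes $m^N$ values.
2. Let $\Xi$ be a bounded random element of the Sobolev space $H^1$ on an interval, and let $Z'$ be independent white noise. Then (Zakai, 2005, Proposition 5.1)

$$\frac{d}{d\beta}I(\Xi;\sqrt\beta\,\Xi+Z')=\frac12\,\mathbb E\big\|\Xi-\mathbb E[\Xi\mid\sqrt\beta\,\Xi+Z']\big\|_{L^2}^2.\tag{D.2}$$

### Step 1. An auxiliary observation

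Let $S''=S^{k+1}[h_{r_*}]$ and $Y''=S''+\eta''Z''$, where $Z''$ is a new white noise. By (C.2) and (C.6), outside a negligible event,

$$\|S''-S^{k+1}[h]\|_\infty\prec\Lambda^{-4/5},\quad\text{and hence}\quad\|S''-S^{k+1}[h]\|_\infty=o(\eta'').\tag{D.3}$$

Convolve $Y''$ with a smooth compactly supported kernel of bandwidth $\Lambda^{-1/2}$. The smoothed noise has standard deviation of order $\eta''\Lambda^{1/4}=\Lambda^{-1/2}$. The closure property then gives a symmetric estimate $\hat\Sigma$ of $\Sigma[h]$. By Lemma C.2, outside a negligible event and for $|t|\le H_0-2M'$,

$$\|\hat\Sigma-\Sigma[h]\|\prec\Lambda^{-1/2},\tag{D.4}$$

$$\hat\Sigma>0,\qquad\|\hat\Sigma\|+\|\hat\Sigma^{-1}\|\prec1,\qquad\|\hat\Sigma^{(l)}\|\prec\Lambda^{(l-1)/2}\quad(1\le l\le l_0).\tag{D.5}$$

Put $\mathcal A=(W_k,Y'')$.

### Step 2. Increasing the noise

Take a smooth $\zeta$ with values in $[0,1]$, supported in $|t|\le H_k-2M'$ and equal to one on $|t|\le H_k-3M'$. For $\beta\in[0,1]$ define

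$$\sigma_0(t)=\eta(\eta'/\eta)^{\zeta(t)^2},\qquad\sigma_\beta^{-2}=(1-\beta)\sigma_0^{-2}+\beta\eta^{-2}.$$

Then $\eta\le\sigma_\beta\le\eta'$ and $|\sigma_\beta^{(l)}|\lesssim\sigma_\beta\log^ln$. Put $Y_\beta=S+\sigma_\beta Z$ and $I_\beta=I(V;Y_\beta,\mathcal A)$. Clearly $I(V;E_k)\le I_1$.

We claim that $I_0\le I(V;E_{k+1})+o(N)$. By adding and subtracting independent noise, we obtain from $E_{k+1}$ two copies of $S^{k+1}[h]$ with independent noises of level $\sqrt2\eta_{k+1}$. Adding more noise as needed, we can simulate $(Y_0,\mathcal A)$:

- The first copy gives $Y_0$ on $|t|\le H_k-3M'$.
- For larger $|t|$, the level set avoids $Q_{k+1}$ outside a negligible event, so $W_{k+1}$ determines $S(t)$.
- The second copy gives $Y''$ up to total variation $o(1)$, by (D.3).
- $W_k$ is a restriction of $W_{k+1}$.

The claim follows from the first fact above. It remains to prove that $I_1-I_0\prec\lambda_0$.

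Let $\Xi=(\eta^{-2}-\sigma_0^{-2})^{1/2}S$. The precision-weighted combination of $Y_0$ and $\sqrt\beta\,\Xi+Z'$ is sufficient for $S$ and has the law of $Y_\beta$. Apply (D.2) conditionally on $(Y_0,\mathcal A)$ and on $(Y_0,\mathcal A,V)$, and subtract. This gives

$$\frac{dI_\beta}{d\beta}=\frac12\,\mathbb E\big\|\mathbb E[\Xi\mid Y_\beta,\mathcal A,V]-\mathbb E[\Xi\mid Y_\beta,\mathcal A]\big\|^2.$$

We have $(\eta^{-2}-\sigma_0^{-2})\sigma_\beta^2\lesssim\zeta^2\min(\beta^{-1},\eta^{-2})\log n$. By Parseval's identity,

$$\frac{dI_\beta}{d\beta}\lesssim\min(\beta^{-1},\eta^{-2})\log n\sum_{\lambda,a}\Delta_{\lambda,a},$$

where

$$\Delta_{\lambda,a}=\mathbb E\big|\mathbb E[\langle Z,e\rangle\mid Y_\beta,\mathcal A,V]-\mathbb E[\langle Z,e\rangle\mid Y_\beta,\mathcal A]\big|^2,\qquad e(t)=\zeta(t)e^{i\lambda t}\mathbf e_a.$$

Here $\lambda$ runs over the Fourier frequencies of the fixed interval, $\mathbf e_a$ is a coordinate vector, and pairings are bilinear. The prefactor integrates to $O(\log^2n)$. It therefore suffices to show that, uniformly in $\beta$ and $a$,

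$$\sum_\lambda\Delta_{\lambda,a}\prec\lambda_0.\tag{D.6}$$

We now write $\sigma=\sigma_\beta$ and $\Delta_\lambda=\Delta_{\lambda,a}$. By conjugation, it is enough to consider $\lambda\ge0$.

For $\lambda\le\lambda_0$, use $\Delta_\lambda\lesssim1$. For $\lambda>\eta^{-2}$, one integration by parts gives

$$\Delta_\lambda\le\mathbb E|\langle S,e/\sigma\rangle|^2\prec\eta^{-2}\lambda^{-2}.$$

Both ranges satisfy (D.6). In the remaining steps, $\lambda_0<\lambda\le\eta^{-2}$ and $r=1/\lambda$. Call $\lambda$ *low* if $\lambda\le\Lambda^{4/5}$, and *high* otherwise.

### Step 3. An orthogonality identity

Let $\varphi(y,\ell)$ be supported where $\ell\le r$ and $B(y,\ell)\subset Q_k$, and let it depend only on the noise at scales above $r$. Write $D_\varphi$ for the derivative under a shift of $W$ in the direction $\varphi$. Put

$$\mathcal N=\langle Z,D_\varphi S/\sigma\rangle+\langle Z'',D_\varphi S''/\eta''\rangle-W(\varphi).$$

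Let $\mathcal F$ be generated by $Y_\beta$, $\mathcal A$ and the noise at scales above $r$. Then $\mathbb E[\mathcal N\mid\mathcal F]=0$.

To see this, condition on $W_k$ and the scales above $r$. Multiply $\mathcal N$ by a smooth compactly supported function of finitely many linear functionals of $(Y_\beta,Y'')$. Gaussian integration by parts in $(Z,Z'')$ and in $W(\varphi)$ gives equal terms of opposite sign. Complex directions are handled through their real and imaginary parts.

For high $\lambda$ we have $r\le r_*$, so $D_\varphi S''=0$. In that case we can also condition on $Z''$, and $\varphi$ may depend on $Y''$.

Since $r<1/\lambda_0$, the vector $V$ is $\mathcal F$-measurable. The projection property of conditional expectation gives

$$\Delta_\lambda\le\mathbb E|\langle Z,e\rangle-\hat e-\mathcal N|^2\tag{D.7}$$

for every statistic $\hat e$ of $(Y_\beta,\mathcal A)$.

### Step 4. Choice of the direction

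Let $\tilde\Sigma=\Sigma[h_r]$ for low $\lambda$, and $\tilde\Sigma=\hat\Sigma$ for high $\lambda$. Define

$$\psi=e^{i\lambda t}\tau=(\lambda^{2-2s}\tilde\Sigma+\sigma^2I)^{-1}\sigma e,\qquad\rho=\frac{\sigma}{\lambda^{2-2s}+\sigma^2}\le\lambda^{s-1}.$$

Lemma C.2 and (D.5) give $|\tau|+|\tau'|\prec\rho$. The function $\rho$ changes by a bounded factor over distances $1/\log n$. In the local estimates below, we may therefore evaluate it at the value of $h$ or $h_r$ at any point within distance $2r$. Put

$$\tilde\varphi(y,\ell)=1\{\ell\le r\}\,\langle X'[h_r]K_\ell(\cdot-y),\psi\rangle,\qquad\varphi=\tilde\varphi\,1\{B(y,\ell)\subset Q_k\}.$$

We set $\varphi=0$ if (C.3) fails. For high $\lambda$, we also set $\psi=\varphi=0$ if (D.5) fails. These conventions respect the measurability required in Step 3. All terms in (D.7) then have polynomially bounded fourth moments, so negligible events contribute negligibly. We may thus use (C.2), (C.3), (D.4) and (D.5).

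By (C.5), $|\tilde\varphi|\prec\rho\,\ell^{s-1}$. The function $\psi(h_r)$ vanishes unless $|z|\le H_k-M'$. Hence $\varphi$ and $\tilde\varphi$ differ only when $y$ is within $\ell$ of the side $|v'|=1$, on a set of volume $O(\ell)$. It follows that

$$\|\varphi\|^2\prec\lambda^{2-2s}\sup\rho^2,\qquad\|\varphi-\tilde\varphi\|^2\prec\lambda^{-1}.\tag{D.8}$$

The shift by $\varphi$ moves $h$ in the direction

$$u(v)=\iint K_\ell(v-y)\varphi(y,\ell)\,dy\,\frac{d\ell}\ell,\qquad|\partial^\alpha u|\prec\rho\,\lambda^{1-2s+|\alpha|}\quad(|\alpha|\le2).\tag{D.9}$$

We need the leading term of $\nabla u$. Let $|v'|<1-2r$ and $|y-v|\le\ell\le r$. Then $\varphi(y,\ell)=\tilde\varphi(y,\ell)$. Integration by parts in (C.5) shows that this equals the integral of $K_\ell(\cdot-y)$ against

$$e^{i\lambda h_r}\big(i\lambda\,U\cdot\tau(h_r)+O_\prec(\rho)\big),$$

where $U$ is computed from $h_r$. Freeze the amplitude at $v$ and linearize the phase there. Both operations cost $O_\prec(\rho)$, because $\lambda r=1$. Thus

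$$\varphi(y,\ell)=i\lambda\,e^{i\lambda\nabla h_r(v)\cdot(y-v)}\hat K_\ell(\lambda\nabla h_r(v))\,U(v)\cdot\psi(h_r(v))+O_\prec(\rho\,\ell^s).$$

For $\omega=\lambda\nabla h_r(v)$, we have $r|\omega|\asymp1/\kappa$. The rapid decay of $\Phi$ then gives

$$\int_0^r\hat K_\ell(\omega)^2\,\frac{d\ell}\ell=|\omega|^{-2s}(1+O(\lambda^{-1})).$$

Differentiating the kernel in (D.9), we conclude that

$$\nabla u=-\lambda^{2-2s}|\nabla h_r|^{-2s}\big(U\cdot\psi(h_r)\big)\nabla h_r+O_\prec(\rho\,\lambda^{1-2s}).$$

By (C.2) and $\nu>2$, we may replace $h_r$ by $h$ in this formula within the same error.

Insert the result in (C.6). The two gradient terms combine to give the factor $1+2sj$ in $U_a$. The term containing $u$, and the strip $1-2r\le|v'|<1$, each contribute $O_\prec(\rho\lambda^{1-2s})$ by (D.9). Therefore

$$D_\varphi S=\lambda^{2-2s}\Sigma[h]\psi+O_\prec(\rho\,\lambda^{1-2s}).$$

By the definition of $\psi$, we obtain, pointwise in $t$,

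$$|e-\sigma\psi-D_\varphi S/\sigma|\prec\lambda^{-1}+\zeta\,\|\tilde\Sigma-\Sigma[h]\|\min(1,\Lambda/\lambda).\tag{D.10}$$

### Step 5. Low frequencies

Take $\hat e=0$ in (D.7). This gives

$$\Delta_\lambda\le\mathbb E\|e-D_\varphi S/\sigma\|^2+\mathbb E\|D_\varphi S''/\eta''\|^2+\mathbb E\|\varphi\|^2.$$

By (C.2), (C.6) and the closure property, $\|\Sigma[h_r]-\Sigma[h]\|\prec\lambda^{-1}$. Since $\rho\le\eta'\lambda^{2s-2}$ and $\sigma\rho\le1$, both $\|\sigma\psi\|^2$ and $\|\varphi\|^2$ are $O_\prec(\eta'^2\lambda^{2s-2})$. The bound (D.9) also holds for the part of $u$ with $\ell>r_*$, so $\|D_\varphi S''\|\prec\eta'$. Together with (D.10), this yields

$$\Delta_\lambda\prec\lambda^{-2}+\eta'^2\lambda^{2s-2}+(\eta'/\eta'')^2.$$

By (D.1), the sum over low frequencies is $O_\prec(1)$.

### Step 6. High frequencies

Now $\psi$ is a function of $Y''$, so we may take $\hat e=\langle Y_\beta,\psi\rangle$. Then (D.7) becomes

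$$\Delta_\lambda\le\mathbb E\|e-\sigma\psi-D_\varphi S/\sigma\|^2+\mathbb E|\langle S,\psi\rangle-W(\varphi)|^2.$$

By (D.4) and (D.10), the first term is $O_\prec(\lambda^{-2}+\Lambda^{-1}\min(1,\Lambda/\lambda)^2)$, whose sum is $O_\prec(1)$. We show that the second term is $O_\prec(\lambda^{-1})$. By (D.8), we may replace $\varphi$ by $\tilde\varphi$.

Let $B$ be a smooth compactly supported function equal to $|\cdot|^{-2s}$ on $1/(2M)\le|\cdot|\le2M$. Outside a negligible event, $\langle S,\psi\rangle$ equals

$$\Gamma=\sum_a\int_{\mathcal C}P_a\,B(\kappa\nabla h)^j\,\psi_a(h)\,dv.$$

Condition on $Z''$ and the scales above $r$. Then $\xi=h-h_r$ is a centered stationary Gaussian field with dependence range $2r$. The standard deviations of $\xi(v)$ and $\nabla\xi(v)$ are $O(\lambda^{-\nu})$ and $O(\lambda^{1-\nu})$.

*Variance.* Expand the integrand of $\Gamma$ to first order in $(\xi(v),\nabla\xi(v))$. By (C.5), the linear term integrates to $W(\tilde\varphi)$. Since $|\psi^{(l)}|\prec\lambda^{s-1+l}$ for $l\le2$, the remainder is

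$$O_\prec\big(\lambda^{s-1}(\lambda|\xi|+|\nabla\xi|)^2\big).$$

Remainders at points more than $2r$ apart are independent. Hence

$$\mathrm{Var}\big(\Gamma-W(\tilde\varphi)\big)\prec\lambda^{-d}\lambda^{2s-2}\lambda^{4-4\nu}=\lambda^{2-2\nu}\le\lambda^{-2}.$$

*Mean.* The variable $W(\tilde\varphi)$ is centered. By stationarity, $\xi(v)$ and $\nabla\xi(v)$ are independent. Therefore

$$\mathbb E\Gamma=\sum_a\int e^{i\lambda t}\,\bar\tau_a(t)\,\bar X_a(t)\,dt,$$

where

$$\bar\tau(t)=\mathbb E\big[e^{i\lambda\xi(0)}\tau(t+\xi(0))\big],\qquad\bar X_a(t)=\int_{h_r=t}P_a\,\mathbb E\big[B(\kappa\nabla h_r+\kappa\nabla\xi(0))^j\big].$$

Differentiating a level set integral in $t$ replaces its integrand $\Theta$ by $\kappa\,\partial_d(\Theta/(\kappa\partial_dh_r))$. By (C.3) and $\kappa^{-1}\le\lambda$, the spatial derivatives of order $l\le l_0$ of $P_a$ and of $\kappa\nabla h_r$ are $O(\lambda^l)$. Thus $|\bar X_a^{(l)}|\lesssim(\kappa\lambda)^l$.

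By (D.5), each derivative of $\tau$ costs a factor $O_\prec(\Lambda^{1/2})$. This factor is $O(\kappa\lambda)$ because $\lambda>\Lambda^{4/5}$. Hence $|\bar\tau^{(l)}|\prec\lambda^{s-1}(\kappa\lambda)^l$.

Integrating by parts $l_0$ times gives $|\mathbb E\Gamma|\prec\lambda^{s-1}\kappa^{l_0}$. Since $\lambda\le n^{10}$, we have $|\mathbb E\Gamma|\le\lambda^{-1}$ when $l_0$ is large enough.

The second term is therefore $O_\prec(\lambda^{-1})$, and its sum over $\lambda\le\eta^{-2}$ is $O_\prec(1)$. This proves (D.6). By (C.7), Proposition C.1 follows. ∎
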